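# Conditional Quadratic Lower Bounds for Primal-Dual Approximation of Undirected Multicommodity Flow

Claude

*Autonomous unpublished manuscript*

**Abstract**

A $(1+\omega)$-approximate maximum multicommodity flow, together with a dual solution, can be computed in $\tilde O(\omega^{-2}m^2)$ time. We show that, under the directed cycle hypothesis, the exponent 2 is optimal for algorithms that return a feasible dual solution, even in undirected graphs with unit capacities. Without any hypothesis, we show that for unit capacities a primal-dual approximation scheme with a smaller exponent exists for undirected graphs if and only if one exists for directed graphs. For algorithms that return only flow paths we give a weaker barrier, by a reduction from planted 3XOR.

## 1 Introduction

Suppose we have an undirected graph with many source-sink pairs and want to know whether some pair is joined by a path of at most $L$ edges. Suppose also that we have a black box which approximately solves the dual of the maximum multicommodity flow problem. It returns edge lengths of small total cost under which every pair is at distance at least 1.

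We spread a fixed amount of capacity over the edges, call the black box, move capacity towards the edges it made long, and repeat. If all pairs are far apart then little flow can be routed, and the lengths are always cheap. If there is a short path then the lengths must sum to 1 along it in every call. Its edges then gain capacity faster than the average edge, and this cannot continue for more than $O(L\log m)$ calls. A few calls therefore answer a question for which nothing much better is known than one search from every source.

This procedure runs the algorithm of Garg and Könemann [9] backwards. They use shortest paths to update lengths and so obtain a flow, while we use the lengths certifying a flow to update capacities and so detect a short path. With the improvement of Fleischer [8], their algorithm finds a $(1+\omega)$-approximate flow and dual solution in $\tilde O(\omega^{-2}m^2)$ time for any number $k$ of commodities. Mądry [16] reduced this to $\tilde O(\omega^{-2}mn)$. Sherman [18] solved undirected concurrent flow in $\tilde O(\omega^{-1}mk)$ time, and Chen, Graur and Sidford [5] obtained time $\omega^{-1}m^{1+o(1)}k$ in directed graphs. On sparse graphs with about $m$ commodities all of these bounds are quadratic.

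In directed graphs there is a simple reason for this. The optimum is positive exactly when some sink is reachable from its source, and deciding this is as hard as detecting a directed cycle of fixed length. In undirected graphs reachability is easy, and one unusually short path hardly changes the optimum. Indeed Haeupler, Hershkowitz, Li, Roeyskoe and Saranurak [10] compute constant-factor approximations there in $(m+k)^{1+\varepsilon}$ time for any fixed $\varepsilon>0$. One might therefore hope for an almost linear approximation scheme. The hardness result of Ding, Kyng and Zhang [7] does not exclude one, since it concerns directed graphs and high accuracy. We know of no earlier superlinear lower bound for undirected graphs and constant $\omega$.

**Our Contributions.** We show that the quadratic running time of [8, 9] is conditionally optimal in undirected graphs for algorithms that return a feasible dual solution, that is, a fractional multicut (section 2). The reduction extends to packing LPs with integer matrices and unit profits (section 3).

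We then prove a statement that needs no hypothesis. For unit capacities, a truly subquadratic primal-dual approximation scheme for undirected graphs yields one for directed graphs, and conversely (sections 4 and 5). Finally, we show that an algorithm which lists the paths of a better-than-2 approximation, for either maximum or concurrent flow, solves planted 3XOR (section 6). Table 1 lists the bounds.

| Output | Ratio | Our result | Assumption |
|---|---|---|---|
| Lengths | $1+\omega$, with $\omega$ depending on $\delta$ | no $O(m^{2-\delta})$ algorithm | directed cycle hypothesis |
| Lengths | $1+\omega<2$ | combinatorial algorithms need $m^{2-\omega-o(1)}$ | combinatorial clique hypothesis |
| Lengths | $1+\omega<5/3$ | all algorithms need $m^{(3-\omega)/2-o(1)}$ | hyperclique hypothesis |
| Lengths and paths | scheme | subquadratic iff the directed problem is | none |
| Paths | below 2 | time $m^a$ solves planted 3XOR in time $\tilde O(n^{3a/2})$ with probability $\Omega(\log^{-2}n)$ | none |

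Table 1: Results for undirected unit-capacity graphs with $m$ edges and at most $m$ commodities.

The quadratic bounds use the returned lengths in an essential way. We do not prove them for algorithms that return only a flow, or for concurrent flow. We prove nothing about algorithms that return only the value.

Several ingredients come from earlier work. Jain, Mahdian and Salavatipour [13] used the ellipsoid method to show that fractional Steiner tree packing is as hard to approximate as its oracle. That reduction makes polynomially many calls, which is too many for our purpose. Our update is that of Littlestone's Winnow [15], and in section 4 it is combined with an entropic projection as in Herbster and Warmuth [11]. Raising capacities on the edges of a cut also drives the congestion balancing of Bernstein, Probst Gutenberg and Saranurak [4]. The reduction from cliques to cycles is due to Lincoln, Vassilevska Williams and Williams [14]. The hardness of distances between given pairs was studied by Dalirrooyfard, Jin, Vassilevska Williams and Wein [6].

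Throughout, $m$ is an upper bound on the numbers of vertices, edges and pairs, parallel edges are allowed, and $\tilde O$ hides polylogarithmic factors. Algorithms may be randomized, with failure probability any prescribed inverse polynomial. The numbers they return have $(\omega^{-1}\log m)^{O(1)}$ bits.

## 2 Maximum multicommodity flow

Let $G=(V,E)$ have capacities $c$ and pairs $(s_1,t_1),\dots,(s_k,t_k)$ with $s_j\ne t_j$. Let $\mathcal P$ be the set of paths that join a pair. The maximum multicommodity flow problem and its dual are

$$\max\Big\{\sum_{p\in\mathcal P}x(p)\ \Big|\ \sum_{p\ni e}x(p)\le c(e)\ \ \forall e,\ \ x\ge0\Big\},$$

$$\min\Big\{D(l)=\sum_e c(e)l(e)\ \Big|\ \sum_{e\in p}l(e)\ge1\ \ \forall p\in\mathcal P,\ \ l\ge0\Big\}.$$

Let $\beta$ be their common value. A *dual $\rho$-approximation* is an algorithm that returns a feasible $l$ with $D(l)\le\rho\beta$. We may assume $l\le1$, since truncation at 1 preserves feasibility. An algorithm for unit capacities also handles integer capacities: we replace $e$ by $c(e)$ parallel edges and give $e$ the least length among them.

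Let $\lambda$ be the least number of edges on a path in $\mathcal P$. We are given a dual $\rho$-approximation, an integer $L\ge1$ and $\varepsilon\in(0,1]$, and we wish to compare $\lambda$ with $L$.

The procedure keeps a weight on each edge, initially $w_0(e)=1$. Write $W_i=\sum_e w_i(e)$ and $M=m/\varepsilon$. In iteration $i$ we call the algorithm with capacities

$$c_i(e)=\lceil M w_{i-1}(e)/W_{i-1}\rceil ,$$

which sum to at most $(1+\varepsilon)M$. Let $l_i$ be the lengths returned and $D_i$ their cost. If

$$D_i\ge \frac{M}{(1+\varepsilon)L}$$

we stop and answer *short*. Otherwise we set $w_i(e)=w_{i-1}(e)(1+\varepsilon l_i(e))$. If $t=\lfloor 8L\varepsilon^{-2}\ln m\rfloor+1$ iterations pass without stopping, we answer *long*.

### 2.1 Analysis

Here and in section 4 we use the inequalities

$$1+\varepsilon y\ge(1+\varepsilon)^y\quad(0\le y\le1),\qquad \ln(1+\varepsilon)-\frac{\varepsilon}{1+\varepsilon}=\int_0^\varepsilon\frac{u\,du}{(1+u)^2}\ge\frac{\varepsilon^2}{8}.\tag{1}$$

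**Claim 2.1.** *If the answer is short then $\lambda\le\rho(1+\varepsilon)^2L$.*

*Proof.* Each unit of flow uses at least $\lambda$ units of capacity, so $\beta\le(1+\varepsilon)M/\lambda$ in every call. In the last call,

$$\frac{M}{(1+\varepsilon)L}\le D_i\le\frac{\rho(1+\varepsilon)M}{\lambda}.\qquad\square$$

**Claim 2.2.** *If the answer is long then $\lambda>L$.*

*Proof.* Since $w_{i-1}(e)\le W_{i-1}c_i(e)/M$, we have $W_i\le W_{i-1}(1+\varepsilon D_i/M)$. Hence

$$\ln W_t\le\ln m+\frac{t\varepsilon}{(1+\varepsilon)L}.$$

Suppose $p\in\mathcal P$ has at most $L$ edges. Every $l_i$ is feasible, so (1) gives $\prod_{e\in p}w_t(e)\ge(1+\varepsilon)^t$. Thus some edge of $p$ has weight at least $(1+\varepsilon)^{t/L}$, and $\ln W_t\ge (t/L)\ln(1+\varepsilon)$. By (1), the two bounds imply $t\varepsilon^2/8\le L\ln m$. This contradicts the choice of $t$. $\square$

### 2.2 Running time

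For fixed $L$ and $\varepsilon$ the procedure makes $O(\log m)$ calls, each on a unit-capacity graph with $\Theta(m)$ edges. The remaining work is $\tilde O(m)$.

We apply it to cycle detection. Let $H$ be a directed graph with layers $V_0,\dots,V_{r-1}$ in which every arc goes from some $V_i$ to $V_{i+1 \bmod r}$. Detecting an $r$-cycle in an arbitrary directed graph reduces to $O(\log m)$ such instances by color-coding [2].

Turn each arc from $t\in V_{r-1}$ to $s\in V_0$ into a pair $(s,t)$, and drop the directions of all other arcs. Put $L=r-1$. A path from $V_0$ to $V_{r-1}$ with $L$ edges moves forward at every step, and any other such path has at least $L+2$ edges. So $\lambda=L$ if $H$ has an $r$-cycle, and $\lambda\ge L+2$ otherwise. When $\rho<1+2/L$ we can fix $\varepsilon$ with $\rho(1+\varepsilon)^2L<L+2$. The two claims then give the following theorem.

**Theorem 2.1.** *Fix $r\ge3$ and $\rho<1+2/(r-1)$. A directed $r$-cycle in a graph with $m$ arcs can be detected with $\tilde O(m)$ work and $\tilde O(1)$ calls to a dual $\rho$-approximation, on undirected unit-capacity graphs with $O(m)$ edges and at most $m$ pairs.*

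### 2.3 Consequences

We use three hypotheses from fine-grained complexity.

- *Directed cycle* [3]. For every $\delta>0$ there is an $r$ such that directed $r$-cycles cannot be detected in $O(m^{2-\delta})$ time.
- *Combinatorial clique* (see [14]). For every $r\ge3$, combinatorial algorithms need $n^{r-o(1)}$ time to detect an $r$-clique on $n$ vertices. As usual, "combinatorial" informally excludes fast matrix multiplication, which our reductions do not use.
- *Hyperclique* [14]. For every $r\ge4$, detecting an $r$-clique in a 3-uniform hypergraph on $n$ vertices needs $n^{r-o(1)}$ time.

The first applies to Theorem 2.1 directly. It also gives a bound for fewer commodities. Split the pairs into $O(m^{1-\gamma})$ groups of at most $m^\gamma$ and run the procedure on each group. Calls taking time $O(m^{1+\gamma-\delta})$, where $\delta\le\gamma$, then detect a cycle in time $\tilde O(m^{2-\delta})$.

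For the other two we recall the construction of [14]. Given a $u$-uniform hypergraph, put $b=r-\lceil r/u\rceil+1$. Let each of the $r$ layers consist of all $(b-1)$-tuples of vertices. Join $(v_1,\dots,v_{b-1})$ to $(v_2,\dots,v_b)$ in the next layer whenever $v_1,\dots,v_b$ are distinct and form a clique. This graph has $O(n^b)$ arcs.

An $r$-cycle in it is a cyclic sequence of $r$ vertices in which every $b$ consecutive ones form a clique. Any $u$ positions on the cycle lie among $b$ consecutive ones, because some two successive positions among them are at least $\lceil r/u\rceil$ apart. So there is an $r$-cycle exactly when there is an $r$-clique, and we obtain the exponent $r/b$.

For $u=2$ and $\omega<1$, choose an odd $r\ge3$ with $r-1<2/\omega\le r+1$. Then $r/b=2-2/(r+1)\ge2-\omega$.

For $u=3$ and $\omega<2/3$, choose $r=3j+1$ with $3j<2/\omega\le3j+3$. Then $r/b=3/2-1/(4j+2)\ge(3-\omega)/2$.

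**Theorem 2.2.** *Consider dual $(1+\omega)$-approximations for maximum multicommodity flow in undirected unit-capacity graphs.*

1. *Under the directed cycle hypothesis, for every $\delta\in(0,1)$ there is an $\omega>0$ for which none runs in time $O(m^{2-\delta})$. More generally, for $\delta\le\gamma\le1$, none runs in time $O(m^{1+\gamma-\delta})$ on instances with at most $m^\gamma$ pairs.*
2. *Under the combinatorial clique hypothesis, for every fixed $\omega<1$, combinatorial ones need time $m^{2-\omega-o(1)}$.*
3. *Under the hyperclique hypothesis, for every fixed $\omega<2/3$, all of them need time $m^{(3-\omega)/2-o(1)}$.*

## 3 Packing LP

Let $A$ be a non-negative integer matrix with $m$ rows and no zero column. Consider $\max\{\mathbf 1^Tx\mid Ax\le b,\ x\ge0\}$ and its dual $\min\{b^Ty\mid A^Ty\ge\mathbf 1,\ y\ge0\}$. For positive integer prices $p$ on the rows, the oracle used in [9] computes $\lambda=\min_j\sum_ip(i)A(i,j)$.

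We run the procedure of section 2 with $M=\sum_ip(i)/\varepsilon$ and capacities $b(i)=\lceil Mw(i)/(Wp(i))\rceil$. Since $A$ is integral, the returned vector $y$ may again be truncated at 1. We multiply $w(i)$ by $1+\varepsilon y(i)/p(i)$.

Since $p^Tb\le(1+\varepsilon)M$, the optimum is at most $(1+\varepsilon)M/\lambda$, and Claim 2.1 holds. The bound on $W_t$ is unchanged. A column $j$ of price at most $L$ gives

$$W_t^L\ge\prod_iw_t(i)^{p(i)A(i,j)}\ge(1+\varepsilon)^t,$$

so Claim 2.2 holds too.

**Theorem 3.1.** *With $O(L\varepsilon^{-2}\log m)$ calls to a dual $\rho$-approximation for packing LPs with the integer matrix $A$, one can correctly assert either that $\lambda>L$ or that $\lambda\le\rho(1+\varepsilon)^2L$.*

## 4 Layered directed graphs

We now use the flow as well as the lengths. A *primal-dual scheme* takes a unit-capacity instance and $\omega\in(0,1/2]$. It returns a feasible flow $x$, as a list of weighted paths, and feasible lengths $l$ with $D(l)\le(1+\omega)|x|$, where $|x|$ is the value of $x$. It is *subquadratic* if it runs in time $O(m^{2-\delta}\omega^{-C})$ for some constants $\delta>0$ and $C$.

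Let $H$ be a directed graph with layers $V_0,\dots,V_L$, $L\ge2$, whose arcs go from one layer to the next. The sources lie in $V_0$ and the sinks in $V_L$. Let $N$ bound the numbers of vertices, arcs and pairs.

Some arcs, at least one, are *free* and have infinite capacity. The others are partitioned into *bundles*, and the arcs of a bundle may together carry one unit of flow. In the dual, each bundle has a length which its arcs inherit, and free arcs have length 0. The cost is the sum of the bundle lengths.

Given $F\ge1$, we use an undirected scheme to find either a flow of value $(1-\omega)F$ or feasible lengths of cost less than $F$. The idea is to hand out only $LF$ units of capacity, so that a flow of value close to $F$ cannot afford to move backwards.

Put $\varepsilon=\omega/(L+4)$. Let $S$ range over the bundles, with $u_S=1$, and the single free arcs, with $u_S=\infty$. We keep weights $w(a)$ on the arcs, initially 1, and write $w(S)=\sum_{a\in S}w(a)$. In each iteration we find, by sorting, the unique $\theta>0$ with

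$$\sum_S\min\{\theta w(S),u_S\}=LF.\tag{2}$$

For $a\in S$ we set $c(a)=w(a)\min\{\theta,u_S/w(S)\}$. These capacities sum to $LF$, and to at most 1 on each bundle.

Let $K=N/(\varepsilon F)$. We replace each arc $a$ by $\lceil Kc(a)\rceil$ parallel undirected edges and call the scheme with accuracy $\varepsilon$, obtaining $x$ and $l$. Let $y(a)$ be the least length of a copy of $a$, truncated at 1. Every directed source-sink path has $y$-length at least 1. If

$$\sum_ac(a)y(a)\ge\frac F{1+\varepsilon}\tag{3}$$

we stop. Otherwise we multiply each $w(a)$ by $1+\varepsilon y(a)$. We perform at most $t=\lceil8\varepsilon^{-2}(L\ln N+1)\rceil$ iterations.

### 4.1 Analysis

**Claim 4.1.** *If (3) holds then $x$ yields a feasible flow in $H$ of value at least $(1-\omega)F$.*

*Proof.* We have $K\sum_ac(a)y(a)\le D(l)\le(1+\varepsilon)|x|$, so $|x|\ge(1-2\varepsilon)KF$.

Let $f$ be the flow on paths with $L$ edges. These are directed paths of $H$, and all other paths have at least $L+2$ edges. The undirected graph has at most $KLF+N=KF(L+\varepsilon)$ edges. Therefore

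$$Lf+(L+2)(|x|-f)\le KF(L+\varepsilon),$$

which gives $f\ge KF(1-(L+3)\varepsilon)$.

Keep only the directed paths. Their flow on an arc $a$ exceeds $Kc(a)$ by at most 1. Scale each path by the least value of $Kc(a)/\lceil Kc(a)\rceil$ along it. This removes the excess and loses at most $N=\varepsilon KF$. Dividing by $K$ gives a flow within the capacities $c$, of value at least $(1-(L+4)\varepsilon)F$. $\square$

**Claim 4.2.** *If (3) fails in all $t$ iterations then the final weights yield feasible bundle lengths of cost less than $F$.*

*Proof.* Let $\psi_S(z)=z$ for $z\le u_S$, and $\psi_S(z)=1+\ln z$ otherwise. Define

$$\Psi(w,\theta)=\sum_S\psi_S(\theta w(S))-LF\ln\theta,\qquad \Phi(w)=\min_{\theta>0}\Psi(w,\theta).$$

The quantity $\theta\,\partial\Psi/\partial\theta$ is the left side of (2) minus $LF$, and it increases with $\theta$. So the minimum is attained at the solution of (2).

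The function $\Psi$ is concave in $w$, and at that solution $\partial\Psi/\partial w(a)=c(a)/w(a)$. An iteration therefore increases $\Phi$ by at most $\varepsilon\sum_ac(a)y(a)<\varepsilon F/(1+\varepsilon)$. Taking $\theta=LF/N$ and using $\psi_S(z)\le z$ shows that initially $\Phi\le LF+LF\ln(N/(LF))$.

Now let $w$ be the final weights and let $\theta$ solve (2) for them. Give each bundle the length $z(S)=\max\{0,\ln(\theta w(S))\}$. Then $\Phi(w)=LF+\sum_Sz(S)-LF\ln\theta$, where the sum is over bundles. Hence

$$\sum_Sz(S)\le LF\ln\frac{\theta N}{LF}+\frac{t\varepsilon F}{1+\varepsilon}.\tag{4}$$

Every arc $a$ has length at least $\ln(\theta w(a)/(LF))$. For an arc in a bundle this holds because $LF\ge1$. For a free arc it holds because $\theta w(a)\le LF$ by (2).

By (1), the weights along a source-sink path have product at least $(1+\varepsilon)^t$. So every such path has length at least

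$$\sigma=t\ln(1+\varepsilon)+L\ln\frac\theta{LF}.$$

Substituting in (4) and using (1),

$$\sum_Sz(S)\le F\sigma-F\Big(\frac{t\varepsilon^2}8-L\ln N\Big)\le F(\sigma-1).$$

Thus $\sigma\ge1$, and $z/\sigma$ is feasible with cost less than $F$. Both properties survive rounding each $z(S)$ up, and $\sigma$ down, by at most $1/(4N)$. $\square$

### 4.2 Running time

Each call is on a graph with at most $N(L/\varepsilon+1)$ edges. All other work takes time $N(L\omega^{-1}\log N)^{O(1)}$, apart from reading the paths returned.

**Theorem 4.1.** *Given a layered instance and $F\ge1$, one can find either a feasible flow of value at least $(1-\omega)F$ or feasible lengths of cost less than $F$. This takes $O(L^3\omega^{-2}\log N)$ calls to an undirected primal-dual scheme, with accuracy $\omega/(L+4)$, on instances of size $O(NL^2/\omega)$.*

## 5 Arbitrary directed graphs

Assume that undirected graphs have a subquadratic primal-dual scheme with exponent $2-\delta$, where $\delta<1$. Let $G$ be a directed unit-capacity instance, and let $h$ be an integer with $2\le h\le m$, to be fixed later.

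If the optimum is large then paths with more than $h$ arcs carry a negligible part of it. If the optimum is small then the algorithm of [9] needs few augmentations. We treat the two cases in turn.

### 5.1 Large flows

The *expansion* of $G$ to depth $h$ has a copy of the vertex set in each of the layers $0,\dots,h$. Between consecutive layers it has a copy of every arc, and a free arc joining the two copies of every vertex. Sources are placed in the first layer and sinks in the last. We make the copies of each arc a bundle.

A feasible flow in the expansion gives a feasible flow in $G$. Feasible bundle lengths cover all paths of $G$ with at most $h$ arcs. Adding $1/h$ to each length covers the remaining paths, at cost at most $m/h$.

Let $F_0=m/(\omega h)$. Apply Theorem 4.1 with $F=F_0(1+\omega)^i$ for $i=0,1,\dots$ until it returns lengths. No flow has value above $m$, so this takes $O(\omega^{-1}\log m)$ applications. We obtain feasible lengths for $G$ of cost at most $F+m/h\le(1+\omega)F$.

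If $i\ge1$, the previous application returned a flow of value at least $(1-\omega)F/(1+\omega)$, and we have a $(1+O(\omega))$-approximation. If $i=0$, we have learnt that

$$\beta\le\frac{2m}{\omega h}.\tag{5}$$

### 5.2 Finding the close pairs

Under (5) we can afford one shortest path computation per augmentation, but not one per pair. We therefore need a *filter*. Given positive lengths $l$, a threshold $\alpha$ and a set of pairs, a filter keeps every pair at distance at most $\alpha$ and discards every pair at distance more than $(1+\omega)\alpha$.

Pairs that have a shortest path with more than $h$ arcs are handled by sampling, as in Ullman and Yannakakis [19]. Choose $O((m/h)\log m)$ fresh random vertices and compute distances to and from each. Keep a pair if it has a walk of length at most $\alpha$ through one of them. With high probability the sample meets a fixed shortest path of every such pair.

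For the other pairs, replace each arc $e$ by a path of $\lceil hl(e)/(\omega\alpha)\rceil$ arcs. Put $L=\lfloor h/\omega+h\rfloor$, and omit $e$ if its path would have more than $L$ arcs. A path of $G$ with at most $h$ arcs and length at most $\alpha$ now has at most $L$ arcs. Conversely, a path between original vertices with at most $L$ new arcs has length at most $(1+\omega)\alpha$.

Expand the new graph to depth $L$ and make all its arcs free. Add an initial layer in which each pair has its own source, with a single outgoing arc that forms a bundle. This instance has size $O(mL^2)$, and its optimum is the number of pairs connected in it. It remains to list these pairs.

Start with $F$ the least power of two that is at least $k$, and apply Theorem 4.1 with accuracy $1/2$.

- If a flow is returned then at least $F/2$ pairs carry flow. We keep them, remove them from the instance and repeat.
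- If lengths are returned then fewer than $F$ connected pairs remain. We halve $F$, or stop if $F=1$.

Each value of $F$ is used at most five times, so there are $O(\log m)$ applications. This proves the following claim.

**Claim 5.1.** *A filter can be run in time $(m^{2-\delta}h^{O(1)}+m^2/h)(\omega^{-1}\log m)^{O(1)}$.*

### 5.3 Small flows

We run the algorithm of [9] in the phases of Fleischer [8]. All lengths start at 1. An augmentation sends one unit along a path and multiplies the lengths of its arcs by $1+\omega$. We stop as soon as $D(l)\ge m^{1/\omega}$.

The phases have thresholds $\alpha=(1+\omega)^i$ for $i=0,1,\dots$. A phase begins by filtering all pairs, which gives a set $J$. We then repeatedly draw a random pair from $J$ and compute its shortest path. If the path has length at most $(1+\omega)\alpha$ we augment along it. Otherwise the draw is a *miss*. After $\Theta(\log(m/\omega))$ consecutive misses we filter $J$ again. The phase ends when $J$ is empty.

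Lengths do not change during a run of misses. So with high probability each such run occurs only when at least half of $J$ is at distance more than $(1+\omega)\alpha$. A phase therefore uses $O(\log m)$ filters.

At the end of a phase every pair is at distance more than $\alpha$. A connected pair is at distance at most $D(l)$. So if a phase with $\alpha\ge m^{1/\omega}$ ends, no pair is connected, and we return the zero flow and zero lengths. Hence there are $O(\omega^{-2}\log m)$ phases.

At the start of a phase the lengths $(1+\omega)l/\alpha$ are feasible. We return the cheapest of these length functions; let $\bar\beta$ be its cost. An augmentation increases $D(l)$ by at most

$$\omega(1+\omega)\alpha\le\omega(1+\omega)^2D(l)/\bar\beta.$$

If there are $f$ augmentations in all and $D$ is the final value of $D(l)$, then

$$(1-\omega)\ln D\le\ln(D/m)\le f\omega(1+\omega)^2/\bar\beta.$$

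No arc is used more than $\log_{1+\omega}D$ times. Dividing by this number gives a feasible flow of value

$$\frac{f\ln(1+\omega)}{\ln D}\ge\frac{(1-\omega)\ln(1+\omega)}{\omega(1+\omega)^2}\,\bar\beta=(1-O(\omega))\bar\beta.$$

This value is at most $\beta$, and $D\le(1+\omega)m^{1/\omega}$. So (5) gives $f=O(\omega^{-3}(m/h)\log m)$.

### 5.4 Running time

Each augmentation or filter is preceded by $O(\log(m/\omega))$ shortest path computations. After scaling $\omega$ by a constant, the total time for sections 5.1–5.3 is

$$(m^{2-\delta}h^{C'}+m^2/h)\,(\omega^{-1}\log m)^{O(1)}$$

for some constant $C'$. Taking $h=\lceil m^{\delta/(C'+1)}\rceil$ makes this subquadratic.

The converse reduction is standard. Replace an undirected edge $uv$ by two new vertices $a,b$ and the five arcs $ua,va,ab,bu,bv$. A directed flow maps to an undirected flow of the same value. Giving the edge the sum of the five lengths preserves both feasibility and cost.

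**Theorem 5.1.** *Maximum multicommodity flow with unit capacities has a randomized subquadratic primal-dual scheme in undirected graphs if and only if it has one in directed graphs.*

Claim 5.1 with unit lengths and $\alpha=m$ gives one more consequence.

**Corollary 5.2.** *If the undirected scheme exists then, for some $\delta'>0$, reachability between $m$ given pairs in a directed graph with $m$ arcs can be decided in randomized time $O(m^{2-\delta'})$.*

## 6 Flows without lengths

An algorithm that returns only a flow may ignore any single short path. To obtain a bound for such algorithms we hide the path we want among many others that look the same.

In *planted 3XOR* we are given three lists $A,B,C$, each of $n$ strings of $\lceil4\log_2n\rceil$ bits. One position in each list is chosen at random, and the strings are uniform subject to the three chosen ones having XOR zero. The task is to find such a triple. Below, $+$ on strings denotes XOR, and list entries are distinguished by position.

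Let $q$ be a power of two with $\Lambda=n^2/q^4\in[\log^2n,16\log^2n)$. Split the first $3\log_2q$ bits of a string $a$, its *prefix*, into three equal blocks $a_1,a_2,a_3$. A *match* is a triple in $A\times B\times C$ whose prefixes sum to zero.

We use a version of the reduction to triangle listing due to Pătraşcu [17], adapted to XOR by Jafargholi and Viola [12]. The graph has three layers $U,V,W$, each indexed by pairs of blocks. For every block value $x$ it has

- for each $a\in A$, an edge between $(a_1+x,\,a_3)\in U$ and $(x,\,a_2)\in V$;
- for each $b\in B$, an edge between $(b_1,\,x)\in V$ and $(b_2+x,\,b_3)\in W$;
- for each $c\in C$, a commodity between $(c_1,\,c_3+x)\in U$ and $(c_2,\,x)\in W$.

There are $2nq$ unit-capacity edges and $nq$ commodities, so the size is $O(n^{3/2})$. The two-edge paths of commodities correspond one-to-one to matches. The match $(a,b,c)$ uses the values $x=b_1$, $x=a_2$ and $x=b_3$ in the three items respectively.

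### 6.1 Analysis

**Claim 6.1.** *For uniformly random lists, with probability $1-o(1)$, every edge and every commodity belongs to $(1\pm o(1))\Lambda$ matches.*

*Proof.* With probability $1-o(1)$, no prefix occurs five times in a list, and each value of each block occurs $(1\pm o(1))n/q$ times in each list.

Fix such lists $A$ and $B$, and consider the edge given by $a$ and $x$. Its matches are the $(a,b,c)$ with $b_1=x$. The entries of $C$ contribute independently, at most four matches each, and the mean is $(1\pm o(1))(n/q)(n/q^3)$. By the Chernoff bound, a relative deviation of $\log^{-1/4}n$ has probability $\exp(-\Omega(\log^{3/2}n))$. The other two cases are symmetric, and a union bound finishes the proof. $\square$

On this event, splitting one unit of each commodity evenly over its matches gives congestion $1+o(1)$. So a $\rho$-approximate maximum flow has total value $v\ge(1-o(1))nq/\rho$. The same holds for a $\rho$-approximate concurrent flow with unit demands.

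Let $f$ be the part of this flow on two-edge paths. All other paths have at least four edges, so $2f+4(v-f)\le2nq$. For fixed $\rho<2$ this gives $f=\Omega(nq)$. A path carries at most one unit, so the flow exhibits $\Omega(nq)$ distinct matches.

We test each exhibited match on the full strings. The graph depends only on the prefixes. For a given planted triple, these are distributed as uniform prefixes conditioned on that triple being a match, an event of probability $q^{-3}$. Averaging over the $n^3$ triples, the planted one is exhibited with probability

$$\frac{q^3}{n^3}\ \mathbb E_{\rm uniform}[\text{number of exhibited matches}]=\Omega\Big(\frac{q^4}{n^2}\Big)=\Omega(1/\Lambda).$$

**Theorem 6.1.** *Fix $\rho<2$ and $a\ge1$. Suppose that a $\rho$-approximate maximum flow or maximum concurrent flow in an undirected unit-capacity graph can be found, as a list of weighted paths, in time $O(m^a)$. Then planted 3XOR can be solved with probability $\Omega(\log^{-2}n)$ in time $\tilde O(n^{3a/2})$.*

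The elementary algorithm for planted 3XOR takes quadratic time, and if that is optimal then $a\ge4/3$. We state the theorem as a reduction because Alman and Vassilevska Williams [1] have recently solved the related 3SUM problem in time $O(n^{1.9992})$. An almost linear flow algorithm would give time $n^{3/2+o(1)}$ for planted 3XOR.
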